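# Exact Reverse Differentiation without Weight Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation (BP) sends errors through the transposes of the forward weights, which a network of one-way synapses cannot access. Predictive coding (PC) reproduces BP exactly on every computational graph, but only if this symmetry is given. Known remedies either change the learning dynamics or approach symmetry gradually, by erasing the initial weights or by measuring them. We show that BP can be reproduced without first establishing symmetry. We give a local PC rule that starts from independent random forward and feedback weights, has no calibration phase and no weight decay, and uses a constant number of transmissions per matrix product. On every computational graph, at every width, and from the first example on, its activities, errors and predictions are exactly those of BP started from a standard random initialization. We then consider sparse networks in which no two neurons are reciprocally connected and every synapse has its own unknown learning rate. There, a related rule reproduces the matrix products of a dense Gaussian network, neuron for neuron and with vanishing error, for a number of steps polynomial in the in-degree.

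## 1 Introduction

Almost every successful neural network is trained by *backpropagation* (*BP*) (Rumelhart et al. 1986). Wherever the forward pass multiplies by a weight matrix $W$, the reverse pass multiplies by $W^\top$. Chemical synapses conduct in one direction, so a brain running BP would seem to need a second set of synapses holding a copy of the first. This is the *weight transport problem* (Grossberg 1987; Crick 1989). It remains a principal objection to BP as a model of learning in the brain (Lillicrap et al. 2020).

*Predictive coding* (*PC*) (Rao and Ballard 1999) has answered a different objection, the lack of local plasticity. PC approximates BP (Whittington and Bogacz 2017). A variant called *zero-divergence inference learning* (*Z-IL*) equals BP on multilayer perceptrons (Song et al. 2020) and on all computational graphs (Salvatori et al. 2022). These results assume symmetric weights. Without that assumption, one may keep the feedback random (Lillicrap et al. 2016), but then learning no longer follows BP. One may also make the feedback converge to the transpose (Kolen and Pollack 1994; Akrout et al. 2019), but this takes time and requires a partner for every forward synapse.

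We close this gap by using the fact that BP starts from *random* weights. Most of a random matrix has no effect on the network until some activity pattern probes it. That part can be decided by whichever pathway, forward or feedback, needs it first, provided that the other pathway then learns to agree. Our contributions are the following.

- We give a local rule that reproduces Z-IL, and hence BP, exactly, starting from independent forward and feedback weights. The result holds for every computational graph, width, dataset and training time, for both Gaussian and orthogonal initializations (Theorem 3 and Corollary 4).
- We remove reciprocal connections and matched learning rates. A network whose forward and feedback matrices stay at an angle of exactly $90^\circ$ still follows BP, including its feature learning, as the in-degree grows (Theorem 5 and Corollary 6).
- We prove limits that explain the form of these results. The gradient of the physical forward weights cannot be obtained quickly, adapting only the feedback does not suffice, and sparse circuits of bounded precision have a bounded horizon (Theorem 2 and Proposition 7).

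## 2 Computational Graphs and Circuits

We write $|v|$ for the Euclidean norm, $\|M\|_{\rm op}$ for the operator norm, and $\circ$ for the entrywise product. For $u,v\in\mathbb R^n$, we put $\langle u,v\rangle=u^\top v/n$, and $\|v\|=\langle v,v\rangle^{1/2}$ is the root mean square over neurons.

### BP and Z-IL on Computational Graphs

A *computational graph* is a directed acyclic graph with vector-valued vertices. A *linear* vertex multiplies its input by a weight matrix, which several vertices may share. The other vertices compute arbitrary differentiable functions. This covers convolutional, recurrent, residual and transformer networks.

Let $\mu_i$ be the output of vertex $i$, and let $\delta_i$ be the derivative of the quadratic loss with respect to it. BP computes
$$\delta_i=\sum_j(\partial\mu_j/\partial\mu_i)^\top\delta_j,\tag{1}$$
where $j$ ranges over the vertices that read $i$. A linear vertex $j$ with input $x$ contributes $-\alpha\delta_jx^\top$ to the update of its matrix.

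In PC, every vertex has a value node $x_i$, a prediction $\mu_i$ computed from the value nodes of its inputs, and an error $\varepsilon_i=\mu_i-x_i$. Z-IL starts from the forward pass, clamps the output to the label, and moves the value nodes by unit gradient steps on $\frac12\sum_i|\varepsilon_i|^2$. Suppose that the graph is *levelled*, meaning that all paths from a given vertex to the output have the same length. A vertex at distance $t$ then first moves at step $t$, and this move sets its error to the right side of (1). The weight updates are read from these errors, and we apply them at the end of the sweep.

**Theorem 1** (Salvatori et al. 2022). *Every computational graph can be levelled by adding identity vertices. On a levelled graph, Z-IL and BP produce the same weight update.*

### Programs and Transport-Free Circuits

Both algorithms access a weight matrix only through three *calls*:

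- $\mathrm{Forward}(x)$ returns $Wx$.
- $\mathrm{Backward}(\delta)$ returns $W^\top\delta$.
- $\mathrm{Update}(\alpha,\delta,x)$ replaces $W$ by $W-\alpha\delta x^\top$.

We require that the vectors in an update were arguments of earlier forward and backward calls on that matrix. Extra calls can always ensure this.

A *program* is a sequence of calls on finitely many matrices, each call being a measurable function of the earlier answers and of the *data*. The data include any randomness of the program. Z-IL, PC with converged inference, and stochastic gradient descent with BP or BP through time are all programs.

A *link* consists of a lower and an upper population of neurons, a forward matrix $F$, a feedback matrix $G$, and lateral matrices within each population. A *transport-free circuit* is a collection of links that can do three things:

1. *Transmit* an activity vector through a matrix, in the direction of its synapses.
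2. *Write* to a matrix, changing each synapse in proportion to the product of a presynaptic and a postsynaptic signal.
3. Apply functions neuron by neuron, and normalize by a sum over one population.

No weight is read or copied, and no transposed product is available. Vertices without weight matrices are treated as in Z-IL.

## 3 The Problem of Weight Transport

The usual goal is to make the feedback deliver $F^\top\delta$. The following elementary bound shows what this costs.

**Theorem 2.** *Let each row of the $n\times n$ matrix $F_0$ have $d$ independent $N(0,1/d)$ entries in fixed positions, and zeros elsewhere, with independent rows. Consider any procedure that observes $F_0$ only through $k$ adaptively chosen products $F_0x_1,\dots,F_0x_k$.*

*(a) Let $F=\rho F_0+\Delta$ with $\rho$ fixed. If $\Delta$, $\delta$ and $u$ are computed by the procedure, then*
$$\mathbb E|u-F^\top\delta|^2\ge\rho^2(1-k/d)\,\mathbb E|\delta|^2.$$

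*(b) If $\delta\in\{\pm1\}^n$ is fixed and $x\in[-1,1]^n$ is computed by the procedure, then $\mathbb E\langle\delta,F_0x\rangle^2\le k/d+1/n$.*

By (a), a circuit that computes $F^\top\delta$ must erase its initial weights ($\rho\approx0$) or spend about $d$ transmissions measuring them.

Part (b) rules out more. For a dense Gaussian $W$ and $x=\operatorname{sign}(W^\top\delta)$, we have $\langle\delta,Wx\rangle\to\sqrt{2/\pi}$. A circuit with $k\ll d$ that answers the forward call with $F_0x$ gets almost zero, however it trains its feedback. To imitate even this two-call program, the *forward* pathway has to adapt to the feedback.

### Deferred Weights

A toy example suggests how. Let $W$ have independent $N(0,1/n)$ entries, let $y=Wx$, and send $y$ backward. With $\Pi$ the projector orthogonal to $x$,
$$W^\top y=\frac{|y|^2}{|x|^2}\,x+\Pi W^\top y.$$
The Hebbian change $xy^\top/|x|^2$ of the feedback supplies the first term. The second term depends on $W\Pi$, which has had no effect so far. Given $y$, it has the same law as $\Pi Gy$ for an independent Gaussian matrix $G$. So random feedback gives a valid answer, as long as later forward passes agree with it.

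## 4 Z-IL without Weight Transport

We first take both populations of size $n$, with lateral matrices $P$ (lower) and $Q$ (upper) that start at zero. They predict the activity of their own population, so the prediction errors are the parts of the activity that have not occurred before. Let $a$ and $b$ be these errors, normalized. When they are nonzero, all four matrices take one unit gradient step on the PC energy
$$\tfrac12|b-Fa|^2+\tfrac12|a-Gb|^2+\tfrac12|a-Pa|^2+\tfrac12|b-Qb|^2.\tag{2}$$
Since $Pa=0$ and $Qb=0$, this gives the following algorithm.

> **Algorithm 1: An exact link.**
>
> $\mathrm{Forward}(x)$:
> 1. Set $e=x-Px$. If $e=0$, go to line 5.
> 2. Set $a=e/|e|$, $\;r=Fa$, and $b=(r-Qr)/|r-Qr|$.
> 3. $F\leftarrow F+(b-Fa)a^\top$ and $G\leftarrow G+(a-Gb)b^\top$.
> 4. $P\leftarrow P+aa^\top$ and $Q\leftarrow Q+bb^\top$.
> 5. Return $Fx$.
>
> $\mathrm{Backward}(\delta)$: the same, with $(F,P,a)$ and $(G,Q,b)$ exchanged.
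>
> $\mathrm{Update}(\alpha,\delta,x)$: $F\leftarrow F-\alpha\delta x^\top$ and $G\leftarrow G-\alpha x\delta^\top$.

A call uses at most five transmissions and four writes. In the results below, the comparison matrices may be defined on an extension of the probability space.

**Theorem 3.** *Run any program on square matrices, of finite or infinite length, with each matrix replaced by a link that follows Algorithm 1. Let all initial entries of the matrices $F$ and $G$ be independent $N(0,1/n)$ variables, independent of the data.*

*Then there are uniformly distributed orthogonal matrices, one per link, independent of each other and of the data, with the following property. Almost surely, every call returns exactly what it returns when the program is run from these matrices.*

*If $r$ in line 2 is replaced by fresh standard Gaussian noise, the same holds for arbitrary initial $F$ and $G$.*

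Uniform orthogonal matrices are the initialization of Saxe et al. (2014). Two links in series give other initializations and rectangular shapes.

**Corollary 4.** *Take any computational graph and dataset. Let the weight matrices be initialized independently, from laws that have full rank almost surely and are invariant under left and right orthogonal transformations. Centered Gaussian initializations with independent, equal-variance entries are examples.*

*Then a transport-free circuit, with a constant number of transmissions and writes per call, runs Z-IL so that its entire sequence of forward activities, errors $\delta_i$ and predictions has exactly the same law as under BP.*

Every statement about the losses or predictions of BP from such an initialization therefore holds for the circuit, with the same probability and the same number of examples.

This does not contradict Theorem 2, because the matrix from which BP starts is not $F_0$. It is assembled from $F_0$ and $G_0$ as the run proceeds. On the unexplored subspaces, $F$ and $G$ keep their independent initial values. After $n$ new directions, $F=G^\top$, a state that a calibration phase could also reach. Theorem 3 shows that learning loses nothing before that state is reached. This matters most when it cannot be reached at all.

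## 5 The Problem of Missing Synapses

Algorithm 1 assumes that all synapses exist and have the same learning rate. In a sparse network, a forward synapse usually has no feedback partner, and then no rule can achieve $G=F^\top$. Even with partners, requiring equal changes replaces weight transport by transport of the updates (von Hünerbein et al. 2026). We now drop both assumptions, for the lateral matrices as well.

Let $J$ be the $n\times n$ matrix of ones. We call $H$ *$\lambda$-mixing* if $\|H-J\|_{\rm op}\le\lambda n$. A link is *$\lambda$-mixing* if the following hold.

- **Initial weights.** The entries of $F_0$ are independent $N(0,S_{ij}/n)$ variables, where $S$ is nonnegative and $\lambda$-mixing, with row sums at most $2n$. The same holds for $G_0$, with its own $S$. These matrices are independent of each other, of the other links, and of the data. Lateral matrices start at zero.
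- **Plasticity.** Writing $(u,v)$ to a matrix adds $H\circ(uv^\top)/n$ to it, where $H$ is $\lambda$-mixing and vanishes on missing synapses. The matrices $H$ are fixed in advance, are unknown to the circuit, and may differ at every write.

For example, connect each pair of neurons independently, in each direction with probability $d/n$, and never in both. Let $S$ be $n/d$ times the adjacency matrix. Obtain $H$ by also multiplying each entry by an independent rate in $[0,2]$ with mean one. If $d$ exceeds a large multiple of $\log n$, the matrix Bernstein inequality (Tropp 2012) and a Chernoff bound show that the link is mixing with $\lambda=O(\sqrt{\log n/d})$, with high probability for $O(n)$ writes. In this network, $F_{ij}G_{ji}=0$ for all $i,j$ at all times.

## 6 Z-IL without Reciprocal Connections

Each population now has two lateral matrices. The matrix $C$ stores what the population has sent, and $D$ stores what it has sent or received. Subscripts 1 and 2 denote the lower and upper population. Prediction errors are the equilibria of lateral inference,
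$$\dot p=x-p-C_1p/\sigma^2,\qquad \dot q=y-q-D_2q/\nu^2.\tag{3}$$
We write $[v]$ for $v$ with its entries clipped to $[-K,K]$.

> **Algorithm 2: A link without reciprocal connections.**
>
> $\mathrm{Forward}(x)$:
> 1. Set $y=Fx+\sigma\xi$, where $\xi$ is fresh standard Gaussian noise.
> 2. Let $p$ and $q$ be the equilibria of (3), and set $c=\sigma^2+\langle x,p\rangle$.
> 3. Write $([p]/c,[q])$ to $G$.
> 4. Write $(x,x)$ to $C_1$ and to $D_1$, and write $([y],[y])$ to $D_2$.
> 5. Return $y$.
>
> $\mathrm{Backward}(\delta)$: the same, with the two populations, and $F$ and $G$, exchanged.
>
> $\mathrm{Update}(\alpha,\delta,x)$: write $(-n\alpha\delta,x)$ to $F$ and $(-n\alpha x,\delta)$ to $G$.

Each answer is a single noisy transmission, as in feedback alignment. The lateral matrices only control plasticity.

**Theorem 5.** *Let $T$ exceed an absolute constant, let $n\ge T^{14}$ and $\lambda\le T^{-40}$, and set $\sigma=T^{-1}$, $\nu=T^{-10}$ and $K=T^4$. Consider any program with at most $T$ calls, arguments in $[-1,1]^n$, and $n\sum|\alpha|\le T$. Run it on $\lambda$-mixing links that follow Algorithm 2.*

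*Then there are dense matrices $W$ with independent $N(0,1/n)$ entries, one per link, independent of each other and of the data, such that with probability at least $1-1/T$, every answer $y$ satisfies*
$$\|y-(W+\Delta)x\|\le5/T\ \ \text{(forward)},\qquad\|y-(W+\Delta)^\top\delta\|\le5/T\ \ \text{(backward)}.$$
*Here, $\Delta=-\sum\alpha\delta x^\top$ is the exact sum of the updates requested so far on that link.*

In the example of Section 5, an in-degree of order $T^{80}\log n$ suffices. We have not optimized the exponent. No smoothness of the program is assumed: the circuit behaves like a dense symmetric network with slightly inaccurate arithmetic.

For smooth networks, the whole training trajectory follows. Let $h^0=\tanh(Us)$ encode the input $s$, where the untrained matrix $U$ has independent standard Gaussian entries. Put $u^l=W^lh^{l-1}$ and $h^l=\tanh(u^l)$, and let the output $f$ be the mean of $u^{l_{\max}}$. Gradient descent with rate $\eta$ on $\frac12(f-y^*)^2$ reads
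$$\delta^{l_{\max}}=(f-y^*)\mathbf 1,\qquad\delta^l=\tanh'(u^l)\circ(W^{l+1})^\top\delta^{l+1},\qquad W^l\leftarrow W^l-\tfrac\eta n\,\delta^l(h^{l-1})^\top.$$
This is the feature-learning scaling of Yang and Hu (2021). The circuit clips errors at $\sqrt T$ and rescales them to $[-1,1]$ for its calls.

**Corollary 6.** *Fix the depth, $\eta$, and a finite sequence of examples. Let $T\to\infty$, with $n$ and $\lambda$ as in Theorem 5. The circuit can be coupled with BP on the dense Gaussian network of the same width so that all differences of activities and errors, measured in $\|\cdot\|$, and all differences of outputs, tend to zero in probability.*

Some restriction on the number of calls is unavoidable for synapses of bounded precision.

**Proposition 7.** *Let $n$ be a power of two and $T\le n$. Suppose that a randomized device keeps $B$ bits between calls, and answers every program of $2T$ forward calls in the sense of Theorem 5, with error $\epsilon$ and probability at least $1/2$. Then $B\ge nT\log_2\frac1{5\epsilon}-4$.*

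So $O(nd)$ synapses of bounded precision allow only $T=O(d)$ calls at error $1/10$.

## 7 Related Work

The exactness results for PC (Song et al. 2020; Salvatori et al. 2022) assume symmetric weights, as does recent work on computing Jacobian transposes locally (Shen and Li 2026). PC with separately learned feedback has been studied by Millidge et al. (2020) and Casnici et al. (2026), without an equivalence to BP.

Feedback alignment (Lillicrap et al. 2016; Nøkland 2016) keeps the feedback random. It falls behind BP on hard tasks (Bartunov et al. 2018), and its dynamics differ from those of BP even at infinite width (Bordelon and Pehlevan 2023). Kolen and Pollack (1994) combine equal updates with weight decay, and our update call is their rule without the decay. Weight mirrors and their successors estimate the transpose from noise (Akrout et al. 2019; Max et al. 2024; Ikemoto 2026). These are the two options left by Theorem 2(a). Line 3 of Algorithm 2 can be viewed as a mirror that acts once, on the new part of the task activity, and in both directions.

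Ji-An and Benna (2024) approximate BP without symmetric pairs of synapses, using an extra population aligned by a rule of Kolen–Pollack type. One can also restore reciprocity by pooling neurons into assemblies, at the price of a much narrower network. In Theorem 5, every neuron is a unit. Ahmad et al. (2020) use the equality of inverse and transpose for orthogonal weights to relate target propagation to BP. We need orthogonality only at initialization.

Revealing a random matrix one product at a time is a standard proof technique (Bolthausen 2014; Bayati and Montanari 2011). Lu (2021) turned it into an exact simulation algorithm for Gaussian and orthogonal matrices, which is the closest precursor of Theorem 3. The matrices $P$ and $Q$ are the novelty filters of Kohonen and Oja (1976), and the presynaptic factor in Algorithm 2 is a Kalman gain. What is new, to our knowledge, is that local plasticity on two independent matrices can carry out this deferred sampling, and that it survives missing synapses and unequal rates.

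## 8 Summary and Outlook

Reproducing BP does not require a circuit to know its forward weights. It is enough that the two pathways agree on the activity that has occurred, and prediction errors can enforce this locally. With ideal synapses, the equivalence is exact and has no time limit. Without reciprocal synapses, it holds with vanishing error for polynomially many steps. Theorem 2(b) also suggests something to look for in the brain: new feedback patterns should change forward synapses, beyond the change that the task requires.

The two guarantees are not achieved together. Theorem 3 needs dense wiring and equal rates, while the exponent in Theorem 5 is far too large to say anything quantitative about cortical in-degrees. Whether a number of calls proportional to $d$ can be reached remains open. We also do not treat entrywise adaptive optimizers, and we report no experiments.

## Appendix A: Biological Plausibility of the Circuits

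Both algorithms use local computation and local plasticity, together with divisive normalization within a population. As in PC and in weight mirrors, a unit carries both forward and error signals, so it may be read as a pair of cells or of compartments.

We keep the timed schedule and the real-valued signals of Z-IL. Lateral weights start at zero, and weights may take either sign. In Section 6, individual rates are unknown, but the mixing condition fixes the average rate of each pathway.

## Appendix B: Proofs of the Limits

**Proof of Theorem 2.** By Lemma 8, given the observations, the rows of $F_0$ are independent Gaussian vectors. The covariance of each row is $1/d$ times a projector of rank at least $d-k$ on its support. Let $m$ be the conditional mean of $F_0^\top\delta$. The conditional expectation of $|F_0^\top\delta-m|^2$ is then at least $(1-k/d)|\delta|^2$. The conditional mean is the best predictor, which gives (a).

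In (b), $\mathbb E|F_0^\top\delta|^2=n$, so the same bound gives $\mathbb E\|m\|^2\le k/d$. The variable $\langle\delta,F_0x\rangle$ has conditional mean $\langle m,x\rangle$, of size at most $\|m\|$, and conditional variance at most $1/n$. ∎

**Proof of Proposition 7.** Send $T$ orthogonal sign vectors forward, and then send them again. Put $N=nT$. Let $Y,Y'\in\mathbb R^N$ be the two lists of answers. The list $Z$ of exact products is standard Gaussian. On success, both $Y$ and $Y'$ are within $\epsilon\sqrt N$ of $Z$.

Call $y$ *good* if $\Pr(|Y-Z|\le\epsilon\sqrt N\mid Y=y)\ge1/4$. With probability at least $1/4$, the run succeeds and $Y$ is good.

A ball of radius $r\sqrt N$ has Gaussian measure at most $(r\sqrt e)^N$. So for fixed $y'$, the probability that $Y$ is good and within $2\epsilon\sqrt N$ of $y'$ is at most $4(3\epsilon\sqrt e)^N\le4(5\epsilon)^N$. Fix the fresh randomness of the second half, which is independent of $Y$. Then $Y'$ has at most $2^B$ possible values. Hence $1/4\le2^B\cdot4(5\epsilon)^N$. ∎

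**Lemma 8.** *Let a Gaussian vector be observed through a sequence of linear maps, each determined by the earlier observations and by independent data. Its conditional law is the one that it would have if the realized maps had been fixed in advance.*

*Proof.* By induction, the vector is Gaussian given the past. The next map is then a constant, so the usual conditioning formula applies. ∎

## Appendix C: Proof of the Exactness Theorem

**Proof of Theorem 3.** For one link, let $(a_1,b_1),\dots,(a_k,b_k)$ be the pairs formed so far, with $a_j$ in the lower and $b_j$ in the upper population. Put $M=\sum_jb_ja_j^\top$, and let $\Delta$ be the sum of the updates so far.

**Claim 1:** *The $a_j$ are orthonormal, as are the $b_j$, and $P$ and $Q$ project onto their spans. These spans contain all past forward and backward arguments, respectively. Moreover,*
$$FP=M+\Delta=(GQ)^\top,\qquad F(I-P)=F_0(I-P),\qquad G(I-Q)=G_0(I-Q).$$

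This holds initially. A new pair consists of unit vectors with $Pa=0$ and $Qb=0$, and the argument of the call lies in the enlarged span. Line 3 makes $Fa=b$ and leaves $F$ unchanged on $a^\perp$. Hence $FP$ increases by $ba^\top$, and $F$ is unchanged on the new complement. In the same way, $GQ$ increases by $ab^\top$.

In an update, $Px=x$ and $Q\delta=\delta$. So $FP$ and $(GQ)^\top$ both change by $-\alpha\delta x^\top$, and nothing changes on the complements. This proves the claim, provided that line 2 never divides by zero.

**Claim 2:** *Given the past of all links, a new $b$ in a forward call is almost surely defined, and is uniform on the unit sphere of $\ker Q$. In a backward call, the new $a$ is uniform on the unit sphere of $\ker P$.*

By Claim 1, the past depends on $F_0$ and $G_0$ only through the products $F_0a_j$ and $G_0b_j$. Each direction was determined before its product was observed. The new $a$ is orthogonal to all $a_j$, so by Lemma 8, $r=Fa=F_0a$ is $N(0,I/n)$ given the past. Also, $\dim\ker Q=\dim\ker P\ge1$. Thus $(I-Q)r$ is almost surely nonzero and has uniform direction.

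The backward case is symmetric. If $r$ is fresh noise, the claim is immediate for any $F_0$ and $G_0$.

**Claim 3:** *There are independent uniform orthogonal matrices $W$, independent of the data, such that $Wa_j=b_j$ for every pair ever formed.*

After call $t$, consider for each link the uniform law on the orthogonal matrices $O$ with $Oa_j=b_j$ for its current pairs. Let $\pi_t$ be the product of these laws.

Under $\pi_t$, for a unit vector $a\in\ker P$, the vector $Oa$ is uniform on the unit sphere of $\ker Q$. Conditioning on $Oa=b$ gives the uniform law with that pair added. The same is true for $O^\top b$. By Claim 2, $\int\phi\,d\pi_t$ is therefore a martingale for every bounded measurable $\phi$.

Each link forms at most $n$ pairs, so $\pi_t$ is eventually equal to some $\pi_\infty$. Given the whole run, draw the matrices $W$ from $\pi_\infty$. By bounded convergence, $\mathbb E[\phi(W)\mid\text{data}]=\int\phi\,d\pi_0$, and $\pi_0$ is the product of the uniform laws. This proves the claim.

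At line 5, $x$ lies in the span of the $a_j$, so $Fx=(M+\Delta)x=(W+\Delta)x$. Likewise, $G\delta=(W+\Delta)^\top\delta$. By induction, the program makes the same calls and receives the same answers as when it is run from the matrices $W$. ∎

**Proof of Corollary 4.** By invariance, an $m\times n$ initial matrix has the law of $O_2\Lambda O_1$. Here, $O_1$ and $O_2$ are uniform orthogonal matrices, $\Lambda$ is the rectangular diagonal matrix of singular values, and the three are independent.

Use one link for $O_1$ and one for $O_2$. Let the entries of $\Lambda$ be gains of the neurons between them, and count these gains as data. A forward or backward call becomes one call on each link.

Suppose that $n\le m$; the other case is symmetric. To perform an update, form $v=\Lambda(\Lambda^\top\Lambda)^{-1}O_1x$, which is a neuronwise scaling of $O_1x$. Then call $\mathrm{Forward}(v)$ and $\mathrm{Update}(\alpha,\delta,v)$ on the second link. The first link is never updated, so the product changes by
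$$-\alpha\delta v^\top\Lambda O_1=-\alpha\delta x^\top.$$
Theorems 3 and 1 complete the proof. ∎

## Appendix D: Proof of the Theorem on Missing Synapses

**Proof of Theorem 5.** Throughout, $T$ is large and $O(\cdot)$ hides absolute constants. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

Write $x_t$ for the argument of call $t$, in either direction, and $y_t$ for the answer. The *raw response* is $z_t=F_0x_t+\sigma\xi_t$, with $G_0$ in place of $F_0$ for a backward call. Let $\mathcal H_t$ be generated by the data and the raw responses of all links up to call $t$. It determines all weight changes so far, as well as call $t+1$.

We describe a forward call $t$ on one link. Backward calls have the mirrored definitions and proofs. Let $\mathcal A$ be the set of forward calls on this link up to and including $t$, and let $\mathcal B$ be the set of its earlier backward calls. Let $\Delta_t$ be the sum of its updates so far. Let $X$ have columns $x_s$, $s\in\mathcal A$, and take the Cholesky factorization
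$$\Gamma=X^\top X/n+\sigma^2I=LL^\top.$$
Put $\ell_t=L_{tt}$, and let $a_s$ be the columns of $XL^{-\top}$. Later calls do not alter these quantities. Finally, put
$$\Sigma_t=\big(I+XX^\top/(\sigma^2n)\big)^{-1},$$
and let $\Sigma'_t$ be the same matrix for the backward arguments. Each stays constant at calls that add no column to it.

**Claim 1:** *We have*
$$\Sigma_t=I-\sum_{s\in\mathcal A}a_sa_s^\top/n,\qquad\langle a_s,x_t\rangle=L_{ts}\ \ (s<t),\qquad\langle a_t,x_t\rangle=\ell_t-\sigma^2/\ell_t,\tag{4}$$
$$\Sigma_{t-1}x_t=\ell_ta_t,\qquad\sigma^2+\langle x_t,\Sigma_{t-1}x_t\rangle=\ell_t^2,\qquad\langle x_t,\Sigma_tx_t\rangle\le\sigma^2.\tag{5}$$
*Moreover, $\|a_t\|\le1$, $\ell_t\ge\sigma$, $\|L^{-1}\|_{\rm op}\le T$, and the rows of $L$ have Euclidean norm at most $\sqrt2$. The vector $a_t$ is a combination of the columns of $X$ of weight at most $T^{3/2}$.*

The first identity is Woodbury's formula. The next two follow from $X^\top XL^{-\top}/n=L-\sigma^2L^{-\top}$, since $L^{-\top}$ is upper triangular. Combining (4) with $x_t=\sum_sL_{ts}a_s$ gives (5). The bounds follow from $\Sigma_t\succeq0$, $\Gamma\succeq\sigma^2I$ and $\Gamma_{tt}\le2$.

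For the next claim, let $Y_t$ be the matrix of the vectors written to $D_2$ before call $t$. Its columns are $x_s$ for $s\in\mathcal B$, and $[y_s]$ for $s\in\mathcal A\setminus\{t\}$. Let $\Pi_t$ project onto their span.

**Claim 2:** *There are standard Gaussian vectors $g_t$, each $\mathcal H_t$-measurable and independent of $\mathcal H_{t-1}$, with the following property. Put $\gamma(i)=(\sum_tg_t(i)^2)^{1/2}$. With probability $1-O(T^{-2})$, for all forward and backward calls,*
$$\|g_t\|\le2,\quad\|\Pi_tg_t\|\le T^{-5},\quad\Big\|z_t-\sum_{s\in\mathcal A}L_{ts}g_s\Big\|\le T^{-8},\quad\big\|(\sqrt2\gamma-K/2)_+\big\|\le T^{-8}.\tag{6}$$

Let $S_i$ be row $i$ of $S$. For fixed arguments, the raw responses of neuron $i$ have covariance
$$\Gamma^i=X^\top\operatorname{diag}(S_i)X/n+\sigma^2I=L^i(L^i)^\top,$$
and different neurons are independent. Define $g_t(i)$ by $z_t(i)=\sum_{s\in\mathcal A}L^i_{ts}g_s(i)$. By Lemma 8, applied to all initial weights and noises, $g_t$ is standard Gaussian given $\mathcal H_{t-1}$. In particular, $\gamma(i)^2$ is stochastically dominated by $\chi^2_T$.

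The first bound in (6) fails with probability at most $e^{-n/2}$ per call. The projector $\Pi_t$ is $\mathcal H_{t-1}$-measurable and has rank at most $T$. So $\mathbb E\|\Pi_tg_t\|^2\le T/n\le T^{-13}$, and the second bound fails with probability at most $T^{-3}$ per call.

For the third bound, the entry $(r,s)$ of $\Gamma^i-\Gamma$ is coordinate $i$ of $(S-J)(x_r\circ x_s)/n$. Hence, for every choice of the arguments,
$$\frac1n\sum_i\|\Gamma^i-\Gamma\|_F^2\le T^2\lambda^2,\qquad\max_i\|\Gamma^i-\Gamma\|_F\le3T.$$
By Lemma 9(c), the error at neuron $i$ is at most $\sqrt{3T}\,T^2\|\Gamma^i-\Gamma\|_F\,\gamma(i)$. By Cauchy–Schwarz, its expected mean square is at most
$$3T^5\,(9T^4\lambda^2)^{1/2}(3T^2)^{1/2}=O(T^{-32}).$$
For the last bound, $(u-K/2)_+\le8u^4/K^3$ gives an expected mean square of $O(T^4/K^6)=O(T^{-20})$. Markov's inequality and a union bound prove the claim.

We now show that lateral inference recovers $g_t$. Put $\hat g_t=[q_t]/\ell_t$, and
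$$w_t=\sum_{s\in\mathcal B}a_s\langle\hat g_s,x_t\rangle+\Delta_tx_t,\qquad\bar y_t=\sum_{s\in\mathcal A}L_{ts}g_s+w_t.$$

**Claim 3:** *When (6) holds, every forward and backward call satisfies*
$$\|y_t-\bar y_t\|\le2T^{-8},\qquad\|[y_t]-\bar y_t\|\le3T^{-8},\qquad\|\hat g_t-g_t\|\le T^{-3}.$$

*The lateral matrices.* By Lemma 9(a), $C_1/\sigma^2$ differs by at most $T^3\lambda$ in operator norm from its value under ideal writes ($H=J$). For $D_2/\nu^2$, the difference is at most $T\lambda K^2/\nu^2\le T^{-11}$. The ideal matrices are positive semidefinite, so the dynamics (3) always converge to unique equilibria.

*The sender.* By Lemma 9(b) and (5), $\|p_t-\ell_ta_t\|\le2T^3\lambda$. The entries of $\ell_ta_t$ have size at most $\sqrt2T^{3/2}\le K$, so the same bound holds for $[p_t]$. Also, $|c_t-\ell_t^2|\le2T^3\lambda$, and hence $c_t\ge\sigma^2/2$. It follows that
$$\|[p_t]/c_t-a_t/\ell_t\|=O(T^7\lambda).$$
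The write in line 3 therefore differs from $a_t\hat g_t^\top/n$ by at most $\lambda K^2/c_t+O(T^7\lambda)K=O(T^{11}\lambda)$ in operator norm. The updates contribute a total error of at most $T\lambda$. Summing over the writes to $F$ gives
$$\Big\|F-F_0-\sum_{s\in\mathcal B}a_s\hat g_s^\top/n-\Delta_t\Big\|_{\rm op}=O(T^{12}\lambda)\le T^{-8}.$$
Since $y_t=z_t+(F-F_0)x_t$, the first inequality follows from (6).

*Clipping.* We prove the other two inequalities by induction on $t$. Earlier calls have $\|\hat g_s\|\le3$. So $w_t$ is a combination of earlier backward arguments of weight at most $3T^{5/2}+T\le T^3$, and its entries have size at most $K/2$. Thus $|\bar y_t(i)|\le\sqrt2\gamma(i)+K/2$.

By (6), clipping moves $\bar y_t$ by at most $T^{-8}$, and the same is true of $\ell_tg_t$. As clipping is a contraction, the second inequality follows. We also get $\|y_t\|\le2K$.

*The receiver.* Let $\beta$ be the row $(L_{ts})_{s<t}$ multiplied by the inverse of the preceding block of $L$. By Claim 1, it has weight at most $\sqrt2T^{3/2}$. Summing over earlier forward calls, we have
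$$\sum_sL_{ts}g_s=\sum_r\beta_r(\bar y_r-w_r).$$
Replace each $\bar y_r$ by $[y_r]$. This gives
$$y_t=\ell_tg_t+Y_t\kappa+e,\qquad|\kappa|\le T^5,\qquad\|e\|\le T^{-6},$$
where $Y_t\kappa=w_t+\sum_r\beta_r([y_r]-w_r)$. Errors in the earlier $\hat g_s$ enter only through $\kappa$, which is why they do not accumulate.

Let $R=(I+Y_tY_t^\top/(\nu^2n))^{-1}$. Since $u/(1+u^2/\nu^2)\le\nu/2$ for $u\ge0$, we have $\|RY_t\kappa\|\le\nu|\kappa|/2\le T^{-5}$. Moreover, $\|Re\|\le T^{-6}$ and $\|Rg_t-g_t\|\le\|\Pi_tg_t\|\le T^{-5}$. Lemma 9(b) gives $\|q_t-Ry_t\|\le2T^{-11}\cdot2K=4T^{-7}$.

Hence $\|[q_t]-\ell_tg_t\|=O(T^{-5})$. Dividing by $\ell_t\ge1/T$ proves the third inequality.

It remains to build the dense matrix. Start from $M_0=0$. Add $(\Sigma'_t)^{1/2}g_ta_t^\top/n$ at a forward call, and $a_tg_t^\top\Sigma_t^{1/2}/n$ at a backward call. After the last call, which we may number $T$, put
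$$W=M_T+(\Sigma'_T)^{1/2}Z\,\Sigma_T^{1/2},$$
where $Z$ is a fresh matrix with independent $N(0,1/n)$ entries.

**Claim 4:** *Given $\mathcal H_t$, the matrices $W$ of the different links are independent and Gaussian, with mean $M_t$ and covariance $V_t=\Sigma'_t\otimes\Sigma_t/n$.*

Given $\mathcal H_{t-1}$, the matrix $V_t$ is determined. By Claim 2 and (4), the increment $M_t-M_{t-1}$ is centered Gaussian with covariance $V_{t-1}-V_t$. Regard the matrices of all links as one vector. For every fixed $\theta$, the process
$$\exp\big(\mathrm i\,\theta^\top M_t-\tfrac12\theta^\top V_t\theta\big)$$
is then a bounded martingale. The last increment extends it by one step to the value $\exp(\mathrm i\,\theta^\top W)$. This identifies the conditional characteristic function and proves the claim.

At $t=0$, Claim 4 gives the law of $W$ asserted in the theorem. At a forward call, together with (5), it shows that $(W-M_t)x_t$ is conditionally centered Gaussian with covariance at most $\sigma^2I$. Thus
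$$\|(W-M_t)x_t\|\le2\sigma,$$
except with probability $e^{-n/2}$.

Let $N_t=\sum_{s\in\mathcal A}g_sa_s^\top/n+\sum_{s\in\mathcal B}a_sg_s^\top/n$. For a forward call $s$, the matrix $I-(\Sigma'_s)^{1/2}$ is a symmetric contraction whose range lies in that of $\Pi_s$. The mirrored statement holds for backward calls. So (6) gives $\|N_t-M_t\|_{\rm op}\le T\cdot T^{-5}$. Finally, by (4),
$$\bar y_t-(N_t+\Delta_t)x_t=\frac{\sigma^2}{\ell_t}g_t+\sum_{s\in\mathcal B}a_s\langle\hat g_s-g_s,x_t\rangle,$$
which has norm at most $2\sigma+T^{-2}$. Adding the four errors,
$$\|y_t-(W+\Delta_t)x_t\|\le2T^{-8}+(2\sigma+T^{-2})+T^{-4}+2\sigma\le5/T.$$
The total failure probability is $O(T^{-2})\le1/T$. ∎

**Lemma 9.**

*(a) If $H$ is $\lambda$-mixing, then $\|H\circ(uv^\top)-uv^\top\|_{\rm op}\le\lambda n\max_i|u_i|\max_j|v_j|$.*

*(b) If $A\succeq I$ is symmetric and $\|E\|_{\rm op}\le1/2$, then $\|(A+E)^{-1}-A^{-1}\|_{\rm op}\le2\|E\|_{\rm op}$.*

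*(c) On the set $\sigma^2I\preceq\Gamma\preceq3TI$, the Cholesky factor is Lipschitz in Frobenius norm, with constant $\sqrt{3T}/\sigma^2$.*

*Proof.* The matrix in (a) is $\operatorname{diag}(u)(H-J)\operatorname{diag}(v)$.

The matrix in (b) is $-(A+E)^{-1}EA^{-1}$, and $\|(A+E)^{-1}\|_{\rm op}\le2$.

For (c), differentiate $\Gamma=LL^\top$ along a segment in this convex set. The matrix $B=L^{-1}\dot L$ is lower triangular, and $B+B^\top=L^{-1}\dot\Gamma L^{-\top}$. So $\|B\|_F\le\sigma^{-2}\|\dot\Gamma\|_F$ and $\|\dot L\|_F\le\sqrt{3T}\|B\|_F$. ∎

**Proof of Corollary 6.** We use the Master Theorem of Yang and Hu (2021), in the following form. Take a fixed finite sequence of vectors in $\mathbb R^n$, generated from Gaussian vectors with independent, identically distributed coordinates by two operations. The first is multiplication by one of several independent $N(0,1/n)$ matrices, or by its transpose. The second is a coordinatewise pseudo-Lipschitz function, which may also take coordinate averages of earlier vectors as arguments. Then the coordinate average of any pseudo-Lipschitz function of these vectors converges almost surely to a finite limit.

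Count $U$ as data. The circuit makes a bounded number of calls, with $n\sum|\alpha|$ of order $\sqrt T$, so Theorem 5 applies. Run exact BP from the matrices $W$ that it provides. With its rank-one updates expanded, this run has the form above. Hence the mean fourth powers of all its vectors are bounded in probability. Also, $\|W\|_{\rm op}\le3$ with probability tending to one.

We compare the two runs by induction over their finitely many operations, marking the circuit's vectors with hats.

- After rescaling, a matrix product adds an error of at most $5/\sqrt T$, and multiplies earlier errors by a factor bounded in probability.
- Rank-one updates converge in operator norm when their factors converge in $\|\cdot\|$.
- The function $\tanh$ and the mean are Lipschitz.
- Clipping moves an exact error vector $\delta$ by at most $(\frac1n\sum_i\delta_i^4)^{1/2}/\sqrt T$.
- For an exact backpropagated vector $v$, Cauchy–Schwarz and the bounds $0\le\tanh'\le1$ and $|\tanh''|\le1$ give
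$$\big\|(\tanh'(\hat u)-\tanh'(u))\circ v\big\|^2\le\|\hat u-u\|\Big(\frac1n\sum_iv_i^4\Big)^{1/2}.$$

Every difference therefore tends to zero in probability. ∎
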